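# How Small Can the Weights of a ResNet Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Jiao, Han and Weissman (2016) showed that a ReLU residual network with $R$ two-layer units can fit a fixed, separated training set with weight matrices of Frobenius norm $O(R^{-1/2})$. They used this to motivate a study of the Hessian at zero, which requires a differentiable activation. We study the smallest achievable norm $\varepsilon_R$ for both kinds of activation. Throughout, there are $m$ distinct inputs and $m$ distinct targets in dimension $d\ge2$.

For smooth activations the rate $R^{-1/2}$ fails unless an affine map fits the data. If the activation is not affine, has a Lipschitz derivative and attains a maximal absolute slope of $1$, then almost every training set with $m\ge 2d+1$ satisfies
$$R\,\varepsilon_R^2=\log R-\log\log R+O(1).$$

For ReLU, the limit points of $R\varepsilon_R^2$ lie between $D$ and $D+O(\log m)$, where $D$ is a logarithmic bi-Lipschitz distortion of the training set. The constant is absolute, and the term $\log m$ is necessary in the worst case. For $\rho$-separated unit inputs with distinct one-hot labels, this replaces the bound $O(m^2/\rho+m/\rho^2)$ of Li et al. by $\log(1/\rho)+O(\log m)$. The new bound needs no biases when $d\ge3$, and it is optimal in the worst case when $d>m$.

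## 1 Introduction

A residual network (He et al., 2016) with zero weights computes the identity. It is therefore natural to expect that a very deep one can fit its data while every layer stays close to zero. Hardt and Ma (2017) proved this for linear networks and targets of positive determinant.

Li et al. (2016) gave a nonlinear version. For $m$ unit inputs with one-hot labels, all at mutual distance at least $\rho$, they constructed an interpolating ReLU network with $R$ units whose weight matrices have Frobenius norm
$$O\left(\sqrt{\frac1R\Big(\frac{m^2}{\rho}+\frac m{\rho^2}\Big)}\right).\tag{1}$$
This is the first half of their explanation of ResNet. The second half shows that, for shortcuts of length two, the Hessian at zero has a condition number independent of depth. That half assumes derivatives at zero, and treats ReLU through a local polynomial approximation. We ask how far (1) is from optimal, and whether it survives when the activation is smooth.

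Several later works are close to these questions. Bartlett, Evans and Long (2018) factor a smooth, orientation-preserving bi-Lipschitz map into $R$ maps within Lipschitz distance $O(\log R/R)$ of the identity. Their factors are general functions, so the result does not bound weights. Boix-Adserà (2025) computes the minimal weight norm of linear ResNets with trainable input and output maps. He also bounds the ReLU case as the penalty on the residual weights vanishes. Hernández and Zuazua (2024) give norm bounds polynomial in $m$ for narrow networks without shortcuts.

In continuous depth, Ruiz-Balet and Zuazua (2023) and Álvarez-López et al. (2024) interpolate data by reading one coordinate while moving the others. Esteve-Yagüe et al. (2020) use Grönwall's inequality to bound the weights below by the logarithm of the expansion of distances. Cheng et al. (2026) identify the minimal time needed to realize a diffeomorphism with a geodesic distance, and compute it for ReLU in dimension one.

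To our knowledge, no earlier work determines the optimal rate in $R$ for smooth activations, or matches the ReLU lower bound on every training set up to an additive $O(\log m)$.

## 2 Main results

Our answer has two parts. Both concern exact interpolation of distinct targets in dimension at least two.

1. **Smooth activations lose a factor $\sqrt{\log R}$.** For activations such as tanh, the optimal norm has order $\sqrt{\log R/R}$ on every training set that no affine map fits. For generic data with $m\ge2d+1$ we find the first two terms of $R\varepsilon_R^2$. After the slope is normalized, they depend on neither the data nor the activation (Theorem 1 and Corollary 1).

2. **For ReLU, distortion determines the norm.** Up to an additive $O(\log m)$, the limiting value of $R\varepsilon_R^2$ is the logarithm of the largest expansion of a distance plus the logarithm of the largest contraction. Neither the dimension nor the separation enters otherwise (Theorem 2). The additive term cannot be improved in general (Theorem 3).

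As a side product, we see that small layers need not mean a small neighborhood of zero. For a smooth activation and non-affine data, any sequence of interpolating networks whose largest layer norm tends to zero has total Euclidean weight norm tending to infinity.

All our results concern the location of global minima. We make no claim about which minima gradient descent finds.

## 3 Model

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. Logarithms are natural.

**Definition 1.** A *network* with $R$ units and element-wise activation $\sigma$ maps $h_0\in\mathbb R^d$ to $h_R$, where
$$h_r=h_{r-1}+V_r\,\sigma(W_rh_{r-1}+b_r),\qquad V_r,W_r\in\mathbb R^{d\times d},\quad b_r\in\mathbb R^d .$$
It is *$\varepsilon$-small* if $\|V_r\|,\|W_r\|\le\varepsilon$ for every $r$. Its *cost* is $\Gamma=\sum_r\|V_r\|\|W_r\|$.

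With ReLU, this is the model behind (1). An $\varepsilon$-small network has $\Gamma\le R\varepsilon^2$, and the sum of the squares of all weights is at least $2\Gamma$. Biases are unrestricted unless we say otherwise.

**Assumption 1.** We have $d,m\ge2$. The inputs $x_1,\dots,x_m\in\mathbb R^d$ are distinct, and so are the targets $y_1,\dots,y_m\in\mathbb R^d$.

Distinct targets are necessary, because an $\varepsilon$-small network with a $1$-Lipschitz activation is injective when $\varepsilon<1$. The separation assumption of Li et al. also requires them.

**Definition 2.** A network *interpolates* if it maps each $x_i$ to $y_i$. Let $N(\varepsilon)$ be the least number of units in an $\varepsilon$-small interpolating network, and let
$$\varepsilon_R=\inf\{\varepsilon:N(\varepsilon)\le R\}.$$

Since zero units can be appended, $\varepsilon_R$ is the optimal layer norm at depth $R$.

## 4 Theoretical study

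### 4.1 Optimal weights for smooth activations

**Assumption 2.** The activation $\sigma$ is differentiable and not affine, $\sigma'$ is $K$-Lipschitz, and $|\sigma'|$ attains a maximum value of $1$.

The value $1$ is a normalization. If the maximum is $\lambda$, passing to $a\mapsto\sigma(a/\sqrt\lambda)/\sqrt\lambda$ shows that the formulas for $\varepsilon_R^2$ are divided by $\lambda$. Thus tanh, the logistic function, GELU, SiLU and ELU are all covered.

**Definition 3.** A training set is *affine* if an affine map sends each $x_i$ to $y_i$. It is *transversal* if the row spaces of the $d\times m$ matrices $[x_i-x_1]_i$ and $[y_i-y_1]_i$ intersect only in zero.

When $m\ge2d+1$, the $2d$ rows are linearly independent for Lebesgue-almost every training set, so transversality is generic. The following theorem is proved in Appendix A.1.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for all sufficiently small $\varepsilon$. The constants may depend on the training set, on $\sigma$ and on $\tau$.*

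1. *Fix $\tau>0$. Every $\varepsilon$-small network whose squared loss is at least $\tau$ below that of the best affine map has $\Gamma\ge\log(1/\varepsilon)-O(1)$.*
2. *If the training set is transversal, every $\varepsilon$-small interpolating network has $\Gamma\ge2\log(1/\varepsilon)-O(1)$.*
3. *Every training set has $\varepsilon^2N(\varepsilon)\le2\log(1/\varepsilon)+O(1)$. If $\sigma=\tanh$, the $2m+1$ points $0,\pm x_i$ are distinct, and so are $0,\pm y_i$, then this is achieved with zero biases.*
4. *For $\sigma=\tanh$, some non-affine training set has $\varepsilon^2N(\varepsilon)\le\log(1/\varepsilon)+O(1)$.*

Parts 3 and 4 show that the leading constants in both lower bounds are sharp.

**Corollary 1.** *Under Assumptions 1 and 2, as $R\to\infty$, every non-affine training set satisfies*
$$(\tfrac12-o(1))\log R\le R\varepsilon_R^2\le(1+o(1))\log R,$$
*and every transversal training set satisfies $R\varepsilon_R^2=\log R-\log\log R+O(1)$.*

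The intuition is that a neuron with input weights of size $\varepsilon$ is almost affine until the data spread over a distance of order $1/\varepsilon$. Spreading them costs $\log(1/\varepsilon)$, and gathering them at the targets costs as much again.

The lower bound must also exclude other strategies. For example, a network could create a tiny nonlinear component, then amplify it while suppressing the affine one. We control all strategies with a potential that combines the size of the data with their relative distance from an affine image of the inputs.

### 4.2 Optimal weights for ReLU

**Definition 4.** The *logarithmic distortion* of the training set is $D=\log L_++\log L_-$, where
$$L_+=\max\Big\{1,\ \max_{i\ne j}\frac{\|y_i-y_j\|}{\|x_i-x_j\|}\Big\},\qquad L_-=\max\Big\{1,\ \max_{i\ne j}\frac{\|x_i-x_j\|}{\|y_i-y_j\|}\Big\}.$$

The next theorem is proved in Appendix A.2.

**Theorem 2.** *There is an absolute constant $C$ such that, for $\sigma=\mathrm{ReLU}$, every training set satisfying Assumption 1 and every $0<\varepsilon^2\le1/2$,*
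$$\frac{D}{(1+2\varepsilon^2)\,\varepsilon^2}\le N(\varepsilon)\le\frac{(1+\varepsilon^2)D+C\log m}{\varepsilon^2}+\frac{Cm}{d}.$$
*If $d\ge3$ and all inputs and targets are unit vectors, the upper bound is achieved with zero biases.*

In particular,
$$D\le\liminf_{R\to\infty}R\varepsilon_R^2\le\limsup_{R\to\infty}R\varepsilon_R^2\le D+C\log m .$$
Moreover, $\varepsilon_R^2=O((D+\log m)/R)$ as soon as $R$ exceeds a constant multiple of $m/d+D+\log m$.

A depth of order $m/d$ is needed for almost all targets. Indeed, the outputs are a locally Lipschitz function of $R(2d^2+d)$ parameters, so they fill a null subset of $\mathbb R^{md}$ when $R<m/(2d+1)$.

The term $\log m$ is needed as well, already in the setting of (1). The proof is in Appendix A.3.

**Theorem 3.** *Let $d>m\ge2$ and $0<\rho\le1$. There are unit inputs and one-hot targets, with minimum distance $\rho$ among all $2m$ points and $D=\log(\sqrt2/\rho)$, such that every interpolating network with a $1$-Lipschitz activation has*
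$$\Gamma\ge D+\log(m-1).$$

Every training set in the setting of (1) has $m\le d$ and $D\le\log(2/\rho)$. Hence, for ReLU with $d>m$, $\rho\le1$ and $R$ at least a constant multiple of $\log(m/\rho)$, the optimal form of (1) is
$$\Theta\left(\sqrt{\frac{\log(m/\rho)}{R}}\right).$$

## A Proofs of theorems

### A.1 Proof of Theorem 1

The first lemma bounds how quickly a nearly linear recursion can leave its initial row space.

**Lemma 1.** *There is an absolute constant $c\ge1$ with the following property. Let $\kappa>0$ and $Z_0\ne0$, and suppose that for $1\le r\le s$,*
$$Z_r=(I+A_r)Z_{r-1}+E_r,\qquad\|A_r\|_*\le\eta_r\le\tfrac14,\qquad\|E_r\|\le\tfrac12\kappa\eta_r\|Z_{r-1}\|^2 .$$
*Let $\Pi$ be the orthogonal projection onto the row space of $Z_0$. If $\|Z_s(I-\Pi)\|\ge\theta\|Z_s\Pi\|$ for some $0<\theta\le1$, then*
$$\sum_{r\le s}(\eta_r+c\eta_r^2)\ge\log\frac{\theta}{4c\kappa\|Z_0\|}.$$

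*Proof.* For a matrix $Z$ with $p=\|Z\Pi\|>0$, put
$$\delta=\|Z(I-\Pi)\|/p,\qquad a=\kappa p,\qquad\Phi=a+\max(a,\delta).$$
Initially $\Phi_0=2\kappa\|Z_0\|$. Consider one step from a matrix with $p>0$ and $\Phi<1$. We drop the index and mark the new values with primes. Since $\delta<1$, we have $\|E\|\le\eta ap$. Also $a<1/2$.

The symmetric part of $A$ has nuclear norm at most $\eta$. Its spectrum therefore lies in an interval $[-\beta,\alpha]$ with $\alpha,\beta\ge0$ and $\alpha+\beta\le\eta$. For a matrix $M\ne0$, let $\lambda_M=\langle M,AM\rangle/\|M\|^2\in[-\beta,\alpha]$. Cauchy–Schwarz and expansion of the square give
$$1+\lambda_M\le\frac{\|(I+A)M\|}{\|M\|}\le1+\lambda_M+\eta^2.\tag{2}$$
Write $\lambda=\lambda_{Z\Pi}$ and $\lambda^+=\max(\lambda,0)$. Applying (2) to $Z\Pi$ and $Z(I-\Pi)$ yields
$$1+\lambda-\eta a\le\frac{p'}p\le1+\lambda+\eta^2+\eta a,\qquad\delta'\le\frac{(1+\alpha+\eta^2)\delta+\eta a}{1+\lambda-\eta a}.$$
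In particular $p'>0$.

We have $\alpha-\lambda\le\eta-\lambda^+$. For $\lambda\ge0$ this follows from $\alpha\le\eta$, and for $\lambda<0$ it follows from $\alpha+\beta\le\eta$. Using $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le1/2$, we obtain, with absolute constants,
$$\begin{aligned}\delta'&\le(1+\eta-\lambda^+)\delta+\eta a+O(\eta^2+\eta\Phi)\Phi,\\ a'&\le(1+\lambda^+)a+O(\eta^2+\eta\Phi)\Phi .\end{aligned}$$

Now $\Phi'=\max(2a',a'+\delta')$. The main term of $2a'$ is at most $(1+\eta)\Phi$. The main terms of $a'+\delta'$ sum to at most
$$(1+\eta-\lambda^+)\max(a,\delta)+(1+\eta+\lambda^+)a\le(1+\eta)\Phi .$$
Hence $\Phi'\le(1+\gamma)(1+c\eta\Phi)\Phi$, where $\gamma=\eta+c\eta^2$ and $c\ge1$ is absolute. Taking reciprocals and using $\gamma\ge\eta$,
$$\frac1{\Phi'}+c\ \ge\ \frac{1/\Phi-c\eta}{1+\gamma}+c\ \ge\ e^{-\gamma}\Big(\frac1\Phi+c\Big).$$

By hypothesis, there is a first index $r\le s$ with $\Phi_r\ge\theta$. Iterating up to that index gives
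$$\frac{2c}\theta\ge\frac1{\Phi_r}+c\ge\frac1{\Phi_0}\exp\Big(-\sum_{k\le s}(\eta_k+c\eta_k^2)\Big),$$
which is the claim. ∎

The second lemma uses the mollification argument of Leshno et al. (1993).

**Lemma 2.** *Let $\sigma$ satisfy Assumption 2, and let $S\subset\mathbb R^m$ be a compact set of tuples with distinct entries. For every $s\in S$ and vectors $g_1,\dots,g_m$, we can write*
$$g_i=\sum_{k=1}^mv_k\,\sigma(w_ks_i+b_k),\qquad|w_k|\le1,\qquad\sum_k\|v_k\|\le C_S\max_i\|g_i\|,$$
*with each $v_k$ in the span of the $g_i$. Here $C_S$ depends only on $S$ and $\sigma$. If $\sigma=\tanh$ and the $|s_i|$ are distinct and nonzero throughout $S$, we can take $b_k=0$.*

*Proof.* Suppose $\sum_i\mu_i\sigma(ws_i+b)=0$ for all $|w|\le1$ and all $b$. The same then holds for every mollification $\tilde\sigma$ of $\sigma$. Differentiating $k$ times at $w=0$ gives $\tilde\sigma^{(k)}(b)\sum_i\mu_is_i^k=0$.

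The function $\sigma$ is Lipschitz and not affine, so it is not a polynomial. Thus, for each $k\ge0$, some $\tilde\sigma^{(k)}(b)$ is nonzero. All the sums $\sum_i\mu_is_i^k$ vanish, and Vandermonde's determinant gives $\mu=0$.

For tanh with $b=0$, all odd Taylor coefficients are nonzero. Hence $\sum_i\mu_is_i^{2k+1}=0$ for all $k$, which again gives $\mu=0$.

So for each $s$, some matrix $[\sigma(w_ks_i+b_k)]_{i,k}$ is invertible. Its inverse stays bounded in a neighborhood of $s$, and finitely many such neighborhoods cover $S$. ∎

**Proof of Theorem 1.** Let $h_r^i$ be the state of sample $i$ after $r$ units. Put $Z_r=[h_r^i-h_r^1]_i$ and $\eta_r=\|V_r\|\|W_r\|\le\varepsilon^2$. Expanding around the first sample gives $Z_r=(I+A_r)Z_{r-1}+E_r$, where
$$A_r=V_r\,\mathrm{diag}\big(\sigma'(W_rh^1_{r-1}+b_r)\big)W_r,\qquad\|A_r\|_*\le\eta_r .$$
For a column $z$ of $Z_{r-1}$, the Taylor remainder has norm at most
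$$\tfrac K2\|V_r\|\|W_rz\|^2\le\tfrac12K\varepsilon\eta_r\|z\|^2 .$$
Summing over columns shows that the recursion has the form required by Lemma 1, with $\kappa=K\varepsilon$. Let $\Pi_X$ and $\Pi_Y$ be the projections onto the two row spaces in Definition 3.

*Part 1.* The outputs are an affine image of the inputs exactly when $Z_R(I-\Pi_X)=0$. The output tuples that beat the best affine loss by at least $\tau$ form a compact set containing no affine image. On this set, $\|Z_R(I-\Pi_X)\|\ge\theta\|Z_R\Pi_X\|$ for a fixed $\theta\in(0,1]$. Lemma 1 gives
$$(1+c\varepsilon^2)\Gamma\ge\log(1/\varepsilon)-O(1).$$
Since $\varepsilon^2\log(1/\varepsilon)$ is bounded, the claim follows.

*Part 2.* The recursion can also be read backwards:
$$Z_{r-1}=(I+A_r)^{-1}Z_r-(I+A_r)^{-1}E_r .$$
Here $\|(I+A_r)^{-1}-I\|_*\le\tilde\eta_r:=\eta_r/(1-\eta_r)$. The residual branch is $\eta_r$-Lipschitz, so $\|Z_{r-1}\|\le\|Z_r\|/(1-\eta_r)$. In particular, no $Z_r$ vanishes. For $\varepsilon^2\le1/5$, the backward recursion therefore has the form required by Lemma 1, with parameters $\tilde\eta_r$ and $\kappa=2K\varepsilon$. Its projection is $\Pi_Y$.

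By transversality, $Z\mapsto\|Z(I-\Pi_X)\|+\|Z(I-\Pi_Y)\|$ is a norm. It is therefore at least $2\theta\|Z\|$ for a fixed $\theta\in(0,1]$.

Cut the network after a unit $s$ such that each side has cost at most $\Gamma/2+\varepsilon^2$. At least one of $\|Z_s(I-\Pi_X)\|$ and $\|Z_s(I-\Pi_Y)\|$ is at least $\theta\|Z_s\|$. Apply Lemma 1 forwards in the first case and backwards in the second. Either way,
$$(1+O(\varepsilon^2))(\Gamma/2+\varepsilon^2)\ge\log(1/\varepsilon)-O(1),$$
which proves the claim.

*Part 3.* Put $\eta=\varepsilon^2$ and $\xi=\varepsilon h$. In these coordinates, every map
$$\xi\mapsto\xi+\eta\,v\,\sigma(\langle w,\xi\rangle+b),\qquad\|v\|,\|w\|\le1,$$
is an $\varepsilon$-small unit. We must send $\varepsilon x_i$ to $\varepsilon y_i$.

Changing the sign of $\sigma$ if needed, take $b_*$ with $\sigma'(b_*)=1$. Choose orthonormal $u_1,u_2$ such that the $\langle u_1,x_i\rangle$ are distinct and the $\langle u_2,y_i\rangle$ are distinct. Almost every pair has this property. Let $n=\lfloor\eta^{-1}\log(1/\varepsilon)\rfloor$ and $\iota_r=(-1)^r$.

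First apply the $n$ units
$$\xi\mapsto\xi+\eta\,\iota_ru_1\,\sigma\big(b_*+\iota_r(\langle u_1,\xi\rangle-o_r)\big),\tag{3}$$
where $o_r$ is the $u_1$-coordinate of the first sample before step $r$. The alternating signs keep $o_r=O(\varepsilon)$. An offset $a$ from the first sample evolves by
$$a\mapsto a+\eta\iota_r\big(\sigma(b_*+\iota_ra)-\sigma(b_*)\big).$$
This map fixes zero. Its derivative lies in $[1-\eta,1+\eta]$ and equals $1+\eta+O(\eta|a|)$.

The offsets after $r$ steps are thus bounded by $a_r=O(\varepsilon)(1-\eta)^{-r}$, where $a_n=O(1)$ and $\sum_{r\le n}\eta a_r=O(1)$. By the mean value theorem, every gap between $u_1$-coordinates is multiplied in total by
$$\exp\Big(n\eta+O\Big(n\eta^2+\sum_{r\le n}\eta a_r\Big)\Big)=\Theta(1/\varepsilon).$$
We reach points $p_i$ of norm $O(1)$ whose $u_1$-coordinates are $\Omega(1)$ apart.

The last $n$ units have the form (3) with $u_2$ in place of $u_1$ and $-\eta$ in place of $\eta$. We construct them backwards from the points $\varepsilon y_i$. The first sample again alternates between two positions. Each offset map is an increasing bijection fixing zero. Its inverse has derivative at most $(1-\eta)^{-1}$, and this derivative equals $1+\eta+O(\eta^2+\eta|a|)$, where $a$ is the preimage. The same estimates give points $q_i$ of norm $O(1)$, with $u_2$-coordinates $\Omega(1)$ apart, which these units send exactly to $\varepsilon y_i$.

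It remains to join $p_i$ to $q_i$. We first move $p_i$ to $q_i+\langle u_1,p_i-q_i\rangle u_1$. These displacements are bounded and orthogonal to $u_1$. The tuple $s_i=\langle u_1,p_i\rangle$ stays in a compact set independent of $\varepsilon$, so Lemma 2 writes the displacements as a sum of $m$ neurons with $v_k\perp u_1$ and $\sum_k\|v_k\|=O(1)$.

These neurons do not change the coordinate they read. We may therefore apply neuron $k$ in $\lceil\|v_k\|/\eta\rceil$ equal steps, with no error. A second move of the same kind reads $u_2$ and corrects the $u_1$-coordinates. The whole network has $2n+O(1/\eta)$ units.

For tanh, take $b_*=0$. Carry out the choice of $u_1,u_2$ and the two long phases for the sets $\{0,\pm x_i\}$ and $\{0,\pm y_i\}$, with the origin as first sample. Then $o_r=0$ and all these units are odd maps. The resulting coordinates of the original samples have absolute values separated from each other and from zero. The bias-free case of Lemma 2 now supplies the middle phase.

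*Part 4.* Take inputs $(-1,0),(0,0),(1,0)$ and targets $(-1,1),(0,0),(1,1)$. The scaled first coordinates are $(-a,0,a)$, with $a=\varepsilon$ initially. Apply $a\mapsto a+\eta\tanh a$ until $a\in[\sqrt\varepsilon,2\sqrt\varepsilon]$. Since $\tanh a=a(1+O(\varepsilon))$ throughout, this takes $(\frac12\log(1/\varepsilon)+O(1))/\eta$ units.

The even function $g(s)=\tanh(1+s)+\tanh(1-s)-2\tanh1$ is a combination of three neurons. It satisfies $g(0)=0$ and $|g(a)|=\Theta(\varepsilon)$, because $\tanh''(1)\ne0$. Adding $\varepsilon g(\xi_1)/g(a)$ to the second coordinate therefore takes $O(1/\eta)$ units.

Finally apply $a\mapsto a-\eta\tanh a$, shortening the last step so that $a=\varepsilon$. This takes another $(\frac12\log(1/\varepsilon)+O(1))/\eta$ units. ∎

**Proof of Corollary 1.** For transversal data, Parts 2 and 3 give $N(\varepsilon)=(\log\varepsilon^{-2}+O(1))/\varepsilon^2$. Set $\varepsilon_\pm^2=(\log R-\log\log R\pm B)/R$ for a constant $B$. Then
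$$\log\varepsilon_\pm^{-2}=\log R-\log\log R+o(1).$$
If $B$ is large enough, $N(\varepsilon_+)\le R<N(\varepsilon_-)$ for all large $R$. Since $N$ is nonincreasing, $\varepsilon_-\le\varepsilon_R\le\varepsilon_+$. For non-affine data the best affine loss is positive, and the same inversion applies to Parts 1 and 3. ∎

### A.2 Proof of Theorem 2

In this section $\sigma=\mathrm{ReLU}$, $\eta=\varepsilon^2\le1/2$, all units are $\varepsilon$-small, and all implied constants are absolute. We start with the logarithmic cost of scaling, which also appears in Hardt and Ma (2017) and Boix-Adserà (2025).

**Lemma 3.** *For a unit vector $u$ and $\lambda>0$, the map $h\mapsto h+(\lambda-1)u\,\sigma(\langle u,h\rangle)$ is realized by at most $(1+\eta)|\log\lambda|/\eta+1$ units without biases.*

*Proof.* The case $\lambda=1$ is trivial. Otherwise let $k=\lceil|\log\lambda|/\log(1+\eta)\rceil$, and compose $k$ copies of the same map with $\lambda^{1/k}$ in place of $\lambda$. Each is a unit, because $|\lambda^{1/k}-1|\le\eta$. Finally, $\log(1+\eta)\ge\eta/(1+\eta)$. ∎

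Applying Lemma 3 to both $u$ and $-u$ scales the $u$-coordinate on all of $\mathbb R^d$.

**Definition 5.** A *shear* is a map $h\mapsto h+\sum_{k=1}^Mv_k\sigma(\langle w_k,h\rangle+b_k)$, where the $w_k$ are nonzero vectors in a subspace $U$ of dimension at most two and all $v_k\perp U$. Its *mass* is $\sum_k\|v_k\|\|w_k\|$.

Negating the $v_k$ gives the inverse shear. If the mass is at most $B$, both maps are $(1+B)$-Lipschitz.

**Lemma 4.** *A shear with $M$ terms and mass at most $B$, where $B\ge2$, is realized by $O(\eta^{-1}\log B+M/d)$ units. If all $b_k=0$, these units have no biases.*

*Proof.* Let $T$ multiply $U$ by $B$ and fix $U^\perp$. The shear equals $T^{-1}\circ S\circ T$, where $S$ is the shear with $w_k/B$ in place of $w_k$. By Lemma 3, $T$ and $T^{-1}$ take $O(\eta^{-1}\log B)$ units.

The shear $S$ has mass at most $1$, and none of its terms changes the input of any term. They may therefore be split and regrouped freely. Split them into at most $M+1/\eta$ pieces of mass at most $\eta$. Pack the pieces in order into groups of at most $d$ pieces and mass at most $\eta$.

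At most $(M+1/\eta)/d$ groups contain $d$ pieces. At most $2/\eta$ groups close because the next piece would exceed the mass limit. By homogeneity, we may rescale each piece so that $\|v_k\|=\|w_k\|$. Each group is then one unit. ∎

Call a shear *cheap* if it has at most $m$ terms and mass $m^{O(1)}$. A cheap shear takes $O(\eta^{-1}\log m+m/d)$ units. We use two further elementary facts.

**(F1)** Suppose that $s_1,\dots,s_m$ are distinct and $\|g_i-g_j\|\le\Lambda|s_i-s_j|$. After sorting the nodes, piecewise linear interpolation gives
$$g_i=g_1+\sum_{k<m}v_k\sigma(s_i-s_k),\qquad\sum_k\|v_k\|\le2m\Lambda,$$
with each $v_k$ in the span of the $g_i$.

**(F2)** Let $u$ be a uniformly random unit vector in a space of dimension $k$, where $2\le k\le2m$. For each nonzero $z$ in that space,
$$\Pr\big(|\langle u,z\rangle|<m^{-4}\|z\|\big)\le\sqrt k\,m^{-4}\le\frac1{2m^2}.$$
Hence any $m^2$ such events can be avoided simultaneously.

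**Proof of Theorem 2.**

*Lower bound.* Let $v_k$ and $w_k$ be the columns of $V_r$ and the rows of $W_r$. Unit $r$ sends the difference $z$ of two samples to $z+\sum_k\theta_kv_k\langle w_k,z\rangle$, for some $\theta_k\in[0,1]$. Put
$$\alpha_r=\tfrac12\sum_k\big(\|v_k\|\|w_k\|+\langle v_k,w_k\rangle\big),\qquad\beta_r=\tfrac12\sum_k\big(\|v_k\|\|w_k\|-\langle v_k,w_k\rangle\big).$$
These numbers are nonnegative, do not depend on the pair of samples, and satisfy $\alpha_r+\beta_r\le\eta$.

For a unit vector $u$, the product $\langle u,v\rangle\langle u,w\rangle$ lies between the two numbers $\frac12(\langle v,w\rangle\pm\|v\|\|w\|)$. As in (2), every distance is therefore multiplied by a factor in $[1-\beta_r,\,1+\alpha_r+\eta^2]$. Using $-\log(1-\beta)\le\beta+\beta^2$ for $0\le\beta\le1/2$, we get
$$\log L_+\le\sum_r(\alpha_r+\eta^2),\qquad\log L_-\le\sum_r(\beta_r+\eta^2).$$
Adding gives $D\le R\eta(1+2\eta)$.

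*Upper bound with biases.* We pass through the graph of the correspondence between inputs and targets, a device that goes back to Klee (1955).

Take a subspace of dimension between $2$ and $2m$ that contains the data. By (F2), applied to a random orthonormal pair, it contains orthonormal $u_1,u_2$ such that $s_i=\langle u_1,x_i\rangle$ and $t_i=\langle u_2,y_i\rangle$ satisfy
$$|s_i-s_j|\ge m^{-4}\|x_i-x_j\|,\qquad|t_i-t_j|\ge m^{-4}\|y_i-y_j\| .$$
Let $\bar s_i=s_i-\min_js_j$ and $\bar t_i=t_i-\min_jt_j$. Writing $(s,t)$ for $su_1+tu_2$, we make five moves:
$$x_i\to(s_i,\bar t_i/L_+)\to(s_i,\bar t_i)\to(\bar s_i,t_i)\to(\bar s_i/L_-,t_i)\to y_i.\tag{4}$$

The displacements $g_i$ of the first move are orthogonal to $u_1$. By the definition of $L_+$,
$$\|g_i-g_j\|\le2\|x_i-x_j\|\le2m^4|s_i-s_j| .$$
By (F1), this move is a cheap shear followed by a translation. The same holds for the last move, with $u_2$ and $L_-$ in place of $u_1$ and $L_+$.

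The third move is a translation. Any translation takes one unit, with $W=0$ and a large bias. The second and fourth moves scale nonnegative coordinates, so by Lemma 3 they take at most $(1+\eta)D/\eta+2$ units together. Summing proves the upper bound.

*Upper bound without biases.* Let $d\ge3$ and let the data be unit vectors. We first move the inputs, and separately the targets, into a common affine hyperplane, using two cheap shears without biases in each case.

Take a subspace $F$ of dimension between $3$ and $2m$ that contains the data. By (F2), some unit vector $a\in F$ has $|\langle a,x_i\rangle|,|\langle a,y_i\rangle|\ge m^{-4}$ for all $i$. Choose a unit vector $f\in F$ orthogonal to $a$, and define
$$G(h)=h+2m^4|\langle a,h\rangle|\,f,\qquad Q=1+2m^4 .$$
This is a cheap shear. Both $G$ and $G^{-1}$ are positively homogeneous and $Q$-Lipschitz.

We have $z_i:=\langle f,G(x_i)\rangle\in[1,Q]$. The points $p_i=G(x_i)/z_i$ satisfy $\langle f,p_i\rangle=1$, $\|p_i\|\le Q$ and $G^{-1}(p_i)=x_i/z_i$. They are therefore distinct, and
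$$|1/z_i-1/z_j|\le\|x_i/z_i-x_j/z_j\|\le Q\|p_i-p_j\| .$$

Apply (F2) in $F\cap f^\perp$ to find a unit vector $a'$ such that $r_i=\langle a',p_i\rangle$ satisfies $|r_i-r_j|\ge m^{-4}\|p_i-p_j\|$. We choose $a'$ so that the same holds for the points built from the targets. Let $u_0$ be a unit vector orthogonal to $f$ and $a'$.

The numbers $g_i=1/z_i-\langle u_0,p_i\rangle$ are bounded by $Q+1$ and are $(Q+1)m^4$-Lipschitz in $r_i$. Write $g_i=g_1+\sum_{k<m}c_k\sigma(r_i-r_k)$ as in (F1). Then
$$h\mapsto h+u_0\Big(g_1\,\sigma(\langle f,h\rangle)+\sum_{k<m}c_k\,\sigma(\langle a'-r_kf,h\rangle)\Big)$$
is a cheap shear without biases. At $h=z_ip_i$ it adds $z_ig_iu_0$, so it sends $G(x_i)$ into the hyperplane $\langle u_0,h\rangle=1$. We treat the targets in the same way.

The new inputs and targets have norm $m^{O(1)}$. Their logarithmic distortion is at most $D+O(\log m)$, because cheap shears and their inverses are $m^{O(1)}$-Lipschitz.

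Now perform (4) inside the hyperplane, which has dimension $d-1\ge2$. All nodes and translations have size $m^{O(1)}$. On the hyperplane,
$$\sigma(\langle w,h\rangle+b)=\sigma(\langle w+bu_0,h\rangle),$$
and translation by $t\perp u_0$ is $h\mapsto h+t\,\sigma(\langle u_0,h\rangle)$. Thus every shear and translation in (4) becomes a cheap shear without biases, reading at most two directions. The scalings already have no biases. Finally, we undo the two shears that were applied to the targets.

We have used a bounded number of cheap shears and increased $D$ by $O(\log m)$, so the same bound holds. ∎

### A.3 Proof of Theorem 3

Let $e_1,\dots,e_d$ be the standard basis, and take
$$x_i=\sqrt{1-\rho^2/2}\;e_{m+1}-\frac\rho{\sqrt2}\,e_i,\qquad y_i=e_i .$$
The inputs are unit vectors at mutual distance $\rho$. The targets are at mutual distance $\sqrt2$, and each input is at distance at least $\sqrt2$ from each target. Thus the minimum distance is $\rho$, and $D=\log(\sqrt2/\rho)$.

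Let $H_r=[h_r^i]_i$ be the matrix of states, and let $P=I-\frac1m\mathbf 1\mathbf 1^T$. Every row vector $\varphi$ satisfies $\|\varphi P\|^2=\frac1{2m}\sum_{i,j}(\varphi_i-\varphi_j)^2$. Since $\sigma$ is $1$-Lipschitz,
$$\|\sigma(w^TH+b\mathbf 1^T)P\|\le\|w^THP\|\le\|w\|\,\|HP\|_{\rm op}.$$
Each neuron changes $H$ by a matrix of rank at most one. Summing over the neurons of a unit and using Cauchy–Schwarz,
$$\|(H_r-H_{r-1})P\|_*\le\|V_r\|\|W_r\|\,\|H_{r-1}P\|_{\rm op}.$$

Put $\Psi_r=\|H_0P\|_{\rm op}+\|(H_r-H_0)P\|_*$. Then $\|H_rP\|_{\rm op}\le\Psi_r$, so $\Psi_r\le(1+\|V_r\|\|W_r\|)\Psi_{r-1}$. It follows that $\Psi_R\le e^\Gamma\Psi_0$.

For our data, $\Psi_0=\rho/\sqrt2$. If the network interpolates, then $(H_R-H_0)P$ is $(1+\rho/\sqrt2)P$ padded with zero rows, so $\Psi_R\ge m-1$. Therefore
$$\Gamma\ge\log\frac{\sqrt2\,(m-1)}\rho=D+\log(m-1).\qquad∎$$
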